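# Variance-aware Dueling Bandits down to Zero Variance: Minimax Regret and the Benefit of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware analyses of contextual dueling bandits suggest that deterministic preferences cost regret $\widetilde O(d)$ for linear utilities, and that a residual $\sqrt{dT}$ is the price of a neural representation. We show that comparisons alone cause such a residual. With deterministic preferences, linear utilities and arbitrary arm sets, the minimax average regret is $\widetilde\Theta(\sqrt d\,T^{d/(2d+2)})$. For fixed $d$ and a known noise level $\sigma$, it is
$$\widetilde\Theta_d\big(\sigma\sqrt T+\min\{T^{d/(2d+2)},\ \sigma^{-d/2}\}\big),$$
so a little noise lowers the regret by a power of $T$. When $\sigma$ is unknown, adaptation is free in high dimension and obeys a tight trade-off in fixed dimension. None of the bounds involves the minimum slope of the link function.

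## 1 INTRODUCTION

In a contextual dueling bandit, a learner repeatedly picks two arms from a changing set and is told only which one won. One expects reliable comparisons to be easier to learn from, and variance-aware regret bounds are meant to quantify this.

Oh, Park and Paik (2025) combine a neural representation with last-layer exploration. They state the bound $\widetilde O(d\sqrt{\sum_t\sigma_t^2}+\sqrt{dT})$, where $\sigma_t^2$ is the Bernoulli variance of the $t$-th duel. For linear utilities, Di et al. (2024) have $d$ in place of $\sqrt{dT}$ and conclude that deterministic comparisons cost $\widetilde O(d)$. Oh et al. attribute the difference to representation learning.

Neither theorem reaches the low-noise limit. Both need a lower bound $\kappa>0$ on the slope of the link, which deterministic preferences violate. Moreover, a learner with sublinear regret mostly compares nearly equal arms, so $\sum_t\sigma_t^2=(1/4-o(1))T$ for any fixed Lipschitz link. We therefore measure noise by the scale $\sigma$ of the random perturbation of the utilities.

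**Table 1: Regret bounds, up to logarithmic factors.**

| Result | Regret | Covers $\sigma=0$ |
|---|---|---|
| Di et al. (2024), constant $\kappa$ | $d\sqrt{\sum\sigma_t^2}+d$ | No |
| Oh et al. (2025), constant $\kappa$ | $d\sqrt{\sum\sigma_t^2}+\sqrt{dT}$ | No |
| Zhang et al. (2026) | $d\sqrt{\sigma T}+d^2e^{O(1/\sigma)}$ | No |
| Theorem 1, $\sigma=0$ (tight) | $\sqrt d\,T^{d/(2d+2)}$ | Yes |
| Theorem 2, fixed $d$ (tight) | $\sigma\sqrt T+\min\{T^{d/(2d+2)},\sigma^{-d/2}\}$ | Yes |
| Theorem 3, unknown $\sigma$ | $d\sigma\sqrt T+\sqrt d\,T^{d/(2d+2)}+d^2$ | Yes |

The difficulty is that a lopsided duel is expensive and reveals only a sign. The learner must still audit arms that it believes to be bad, and there may be arbitrarily many of them. We sort the arms by predicted utility and audit *adjacent* groups, with probability proportional to their predicted gap. If the predicted best arm is wrong by $\Delta$, the true utility must climb by a total of $\Delta$ along this chain. An exponential tilt of a log-concave density converts the climb into proportional progress, whatever the number of arms.

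The paper makes four contributions.

1. It determines the minimax regret under deterministic preferences for all $2\le d\le T$. The lower bound needs only two arms.
2. It determines the whole dependence on $\sigma$ in fixed dimension. The dependence is not monotone.
3. It determines the cost of not knowing $\sigma$.
4. It shows that, at zero noise and with boundedly many arms, neural tangent features are no harder than a linear model of dimension $\log T$.

## 2 RELATED RESULTS

**Linear Contextual Dueling Bandits.** Saha (2021), Bengs et al. (2022) and Li et al. (2024) obtain $\widetilde O(d\sqrt T)$ regret for constant $\kappa$. Li et al. also prove a matching lower bound. For the Bradley–Terry–Luce (BTL) link with reward range $B=1/\sigma$, recent work moves $1/\kappa=e^{\Theta(B)}$ into an additive term. In units where the noise level is one, Zhang et al. (2026) obtain $\widetilde O(d\sqrt{BT}+d^2e^{O(B)})$, and Ben Yahmed et al. (2026) obtain $\widetilde O(d\sqrt T+d^3e^{O(B)})$. In those units, Theorem 2 gives the minimax rate $\widetilde\Theta_d(\sqrt T+B^{1+d/2})$ for $T\ge B^{d+1}$.

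**Neural and Variance-aware Bandits.** Shallow exploration was analyzed by Xu et al. (2022), and neural dueling bandits by Verma et al. (2025). Among nearly tied arms we use the asymmetric UCB rule of Bengs et al. (2022) and Oh et al. (2025). Our Gram matrix is weighted in the manner of Zhou and Gu (2022).

**Apple Tasting and Contextual Search.** Random auditing, and the reason it costs $\sqrt T$, go back to apple tasting (Helmbold et al., 2000). Centroid cuts and log-concave density updates are used in contextual search (Lobel et al., 2018; Paes Leme et al., 2022). Our counting argument draws on cap packings (Dudley, 1974), the Steiner potential (Liu et al., 2021) and the pigeonhole argument of Russo and Van Roy (2013). Controlling Hellinger distance by a tempered likelihood is standard (Zhang, 2006).

## 3 PROBLEM SETTING

**Contextual Dueling Bandits.** Let $d\ge2$ and $T\ge3$. In round $t$ the learner sees a finite set $X_t\subset\mathbb R^d$, which may depend on the past. It picks $a_t,b_t\in X_t$, possibly equal. Arm $a_t$ wins if
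$$u(a_t)-u(b_t)+\sigma\xi_t$$
is positive and loses if it is negative. The sign of $\xi_t$ settles exact ties. Here $\sigma\in[0,1]$, and the $\xi_t$ are independent with a known distribution function $g$. Thus the link is $g(\cdot/\sigma)$, and $\sigma=0$ gives deterministic preferences.

**Utility Function.** An arm is identified with its feature vector, for example the last-layer features of a fixed network. We assume
$$u(a)=\theta_*^\top a,\qquad \|\theta_*\|\le1,\qquad |u(a)|\le1,\qquad \|a\|\le J,$$
where $J\ge\sqrt d$ is known.

### 3.1 Objective

The cumulative average regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in X_t}u(a)-\frac{u(a_t)+u(b_t)}2\Big).$$
Let $\mathfrak R(\sigma)$ be the smallest worst-case value of $\mathbb ER_T$ among learners that know $\sigma$. The letters $c,C$ denote positive universal constants. A tilde hides powers of $\log(JT)$, and a subscript $d$ lets constants and those powers depend on $d$. We write $z_-=\max\{-z,0\}$.

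## 4 METHOD

Let $\eta$ and $c_0$ be the small universal constants of Lemma 1. Put
$$\sigma_0=\frac1{8T\log T},\quad \varrho=\frac{\sigma_0}{JT^3},\quad D=2d\log\frac2\varrho,\quad \beta=9\sqrt{\frac D{c_0}},\quad k=\Big\lfloor\frac D{c_0}\Big\rfloor+1.$$
Note that $D=\widetilde O(d)$.

A run of our algorithm has three parameters: a nominal noise level $\hat\sigma\in\{0\}\cup[\sigma_0,1]$, a tolerance $\epsilon\in[0,1]$ with $\epsilon+\hat\sigma>0$, and an audit rate $\alpha\in(0,1]$.

- The run is *soft* if $\hat\sigma>0$. Its resolution is then $\tau=\hat\sigma$.
- The run is *sharp* if $\hat\sigma=0$. Its resolution is then $\tau=1/T$.
- The run is *matched* if $\hat\sigma=\sigma$, or if it is sharp and $\sigma\le\sigma_0$.

### 4.1 Utility Function Estimator

The run keeps a log-concave density $\mu$ with mean $m$. Initially $\mu$ is uniform on the ball of radius 2. Orient each pair $(a,b)$ so that $m^\top(a-b)\ge0$, and write
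$$x=a-b,\qquad \delta=m^\top x,\qquad s^2=\operatorname{Var}_{\theta\sim\mu}(\theta^\top x),\qquad z_*=\theta_*^\top x.$$
The pair is *open* if $s\ge20\max\{\delta,\tau\}$. Otherwise it is *far* if $\delta>\tau$, and *near* if $\delta\le\tau$.

Let $o=1$ if $b$ wins, which we call an *upset*, and $o=0$ otherwise. After a duel, multiply $\mu(\theta)$ by $f_o(\theta^\top x)$ and renormalize. With $\ell_o(z)=g((1-2o)z/\hat\sigma)$ and $\hat p=\ell_1(\delta)$, the log-concave factor $f_o(z)$ is as follows.

| | open | far | near |
|---|---|---|---|
| soft | $\ell_o(z)^{1/4}$ | $\ell_o(z)^{1/4}e^{-\eta(o-\hat p)z/\delta}$ | $\ell_o(z)^{1/4}$ |
| sharp | $\mathbf 1\{(1-2o)z\ge-\tau\}$ | $e^{-\eta oz/\delta}$ | $1$ |

Let $\mathcal N$ index the earlier near duels of a soft run. It is empty for a sharp run. Define the Gram matrix, the *width* $w$ of a pair, and the weights by
$$V=I_d+\sum_{i\in\mathcal N}\frac{x_ix_i^\top}{\zeta_i^2},\qquad w=\beta\|x\|_{V^{-1}},\qquad \zeta_i=\max\{\hat\sigma,w_i\}.$$
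Here and in (1), the subscript $i$ refers to values at the time of duel $i$. At the start of round $t$, condition $\mu$ on the convex set
$$\Big\{\theta:\ \max_{a\in X_t}|\theta^\top a|\le2,\quad \sum_{i\in\mathcal N}\frac{(\theta^\top x_i-\delta_i)^2}{\zeta_i^2}\le\frac{\beta^2}9\Big\}.\tag{1}$$

### 4.2 Arm Selection Method

Split $X_t$ into *bands* $B_1,B_2,\dots$. The head $r_j$ maximizes $m^\top a$ among the arms not yet assigned. The band $B_j$ consists of the unassigned arms with $m^\top(r_j-a)\le\tau$.

We call $(r_j,a)$ an *inner pair* if $a\in B_j$, and a *bridge* if $a\in B_{j+1}$. Put $\Delta_j=m^\top(r_j-r_{j+1})$. Then $\Delta_j>\tau$, and $\sum_j\Delta_j\le4$ by (1).

**Algorithm 1.** In each round, carry out the first step that applies and then update the estimator.

1. If an inner pair or a bridge is open, duel it.
2. If the run is soft and an inner pair has $w>\hat\sigma/16$, duel it.
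3. *Certification (only if $\epsilon<1$).* Keep convex sets $P_1,\dots,P_k$, each initially the unit ball. If some bridge, some $l$ and some $\theta\in P_l$ satisfy $\theta^\top x<-\epsilon\delta$, duel that bridge. Whatever the outcome, intersect that one set $P_l$ with $\{\theta:\hat\sigma/16\le\theta^\top x/\delta\le100D\}$.
4. *Audit.* Select at most one index $j$, each with probability $\alpha\Delta_j/4$. If one is selected, duel $(r_j,r_{j+1})$.
5. Otherwise duel $(r_1,b)$. A sharp run takes $b=r_1$. A soft run takes $b\in\arg\max_{a\in B_1}\{m^\top a+w(r_1,a)\}$.

For a large universal constant $C_1$, put
$$Q=C_1\Big[D+\mathbf 1\{\hat\sigma>0\}D^2+\mathbf 1\{\epsilon<1\}D^2\Big(\frac{C_1D^{3/2}}{\epsilon+\hat\sigma}\Big)^{d/2}\Big].$$
The run *fails* if (1) has mass zero, or if it calls for Steps 1–3 more than $Q$ times. After failing it plays arbitrarily.

### 4.3 Unknown Noise Level

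**Algorithm 2** keeps several runs. The *pilot* has $\hat\sigma=\sigma_0$ and $\epsilon=1$. There are $L=O(\log T)$ *critics*, one for each $\hat\sigma\in\{0\}\cup\{2^j\sigma_0\le1:j\ge0\}$. The critics have individual tolerances and a common audit rate $\alpha$. Every run applies (1) in every round. Then the first applicable case below is carried out.

**(A)** If some run calls for one of Steps 1–3, carry out that step for that run.

**(B)** Let $(r,b)$ be the pilot's Step 5 pair. If a critic *objects*, play its duel and update both it and the pilot. In terms of the critic's own $m$, $r_1$ and $B_1$, there are three objections.

- (i) If $r\notin B_1$, the critic asks for $(r_1,r)$.
- (ii) A soft critic asks for $(r,a)$ if $r,a\in B_1$, the arm $a$ lies outside the pilot's top band, and $m^\top(r-a)\le\hat\sigma/8$.
- (iii) The sharp critic asks for $(r,b)$ if $m^\top(r-b)>1/T$.

**(C)** Draw one of the $L$ critics uniformly and run its Step 4, unless it has been removed. If no audit results, play $(r,b)$ and update the pilot.

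A critic is removed if it fails. A soft critic is also removed after $2k$ objections, and the sharp critic after $k$ of its objections have ended in upsets. If the pilot fails, or if the sharp critic survives $10k$ objections, *switch* permanently to a fresh copy of Algorithm 1 with the sharp critic's parameters.

## 5 REGRET ANALYSIS

**Assumption 1.** The density $g'$ is positive, symmetric and log-concave, and is scaled so that $g'(0)=1/4$.

This covers the BTL, Thurstone–Mosteller and Laplace links. It is in force throughout.

The analysis assigns each duel a *gain*:
$$\Gamma=\begin{cases}c_0&\text{open pair},\\ c_0\,(1+(z_*)_-/\delta)\,\mathbf 1\{z_*\le\hat\sigma/4\}&\text{far pair},\\ c_0\min\{1,(z_*-\delta)^2/\hat\sigma^2\}&\text{near pair in a soft run},\\0&\text{otherwise}.\end{cases}$$
Let $Z_o=\mathbb E_{\theta\sim\mu}f_o(\theta^\top x)$ and $F_t=\{T^{-2}\le g(\xi_t)\le1-T^{-2}\}$.

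**Lemma 1.** *There are universal constants $\eta>0$ and $c_0\in(0,\eta/4]$ such that every duel of a matched run satisfies, conditionally on the past and the chosen pair,*
$$\mathbb E\big[\mathbf 1_{F_t}Z_o/f_o(z_*)\big]\le e^{-\Gamma}.$$

Thus the log-density at $\theta_*$ grows by about $\Gamma$ per duel. A volume bound limits the total gain to $D$. Balancing the cost of certification against the cost of auditing gives the first result.

**Theorem 1 (Deterministic preferences).** *For $2\le d\le T$,*
$$\mathfrak R(0)=\widetilde\Theta\big(\sqrt d\;T^{d/(2d+2)}\big).$$
*The lower bound holds with at most two arms per round and arm sets fixed in advance.*

The rate is $T^{1/3}$ in the plane, and $\sqrt{dT}$ once $d\ge\log T$. This does not contradict the earlier theorems in Table 1, but it refutes the extrapolation to $\widetilde O(d)$ regret at zero variance.

**Theorem 2 (Known noise level).** *For fixed $d\ge2$, $T\ge d^2$ and all $\sigma\in[0,1]$,*
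$$\mathfrak R(\sigma)=\widetilde\Theta_d\big(\sigma\sqrt T+\min\{T^{d/(2d+2)},\ \sigma^{-d/2}\}\big).$$

The rate is smallest at $\sigma=T^{-1/(d+2)}$, where it is $T^{d/(2d+4)}$. In the plane, noise improves $T^{1/3}$ to $T^{1/4}$. The reason is that noiseless wins show only that a gap is positive. Repeated wins under noise show that it is at least of order $\sigma$, which also settles nearby comparisons.

**Theorem 3 (Unknown noise level).** *Consider learners that are not told $\sigma$.*

*(a) One learner satisfies, simultaneously for all $\sigma\in[0,1]$,*
$$\mathbb ER_T=\widetilde O\big(d\sigma\sqrt T+\sqrt d\,T^{d/(2d+2)}+d^2\big).$$
*If $\log T\le d\le T^{1/3}$, this matches $\mathfrak R(\sigma)=\widetilde\Theta(d\sigma\sqrt T+\sqrt{dT})$ at every $\sigma$.*

*(b) Fix $d$, let $T$ be large, and let $1\le N\le T^{d/(2d+2)}$. One learner has regret*
$$\widetilde O_d(\sigma\sqrt T+N)\ \text{ for all }\sigma\ge N^{-2/d},\qquad \widetilde O_d(\sigma\sqrt T+T/N^{1+2/d})\ \text{ for all }\sigma.$$
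*Conversely, a learner whose worst-case regret is at most $N$ at some $\sigma\le1/(16\log2T)$ has worst-case regret at least $cT/N^{1+2/d}$ at $\sigma=0$.*

The last result concerns nonlinear utilities. It adapts the selective-sampling Perceptron of Cesa-Bianchi et al. (2006).

**Proposition 1.** *Let $\sigma=0$ and $|X_t|\le K$. Suppose that $u=\langle\theta_*,\psi(\cdot)\rangle$ for a known map $\psi$ into the unit ball of a Hilbert space, such as normalized neural tangent features. Then some learner has $\mathbb ER_T\le3K\|\theta_*\|\sqrt T$.*

Appendix E gives a two-arm linear instance with norms at most one, dimension $\lceil\log T\rceil$ and regret $\Omega(\sqrt T)$. So for bounded $K$ and bounded norm, the richer representation costs at most a constant factor.

## 6 CONCLUSION

Low variance does not make average regret small in contextual dueling bandits, even when the representation is known. The remaining cost is that of auditing lopsided comparisons. We have determined it up to logarithmic factors, with and without knowledge of the noise level.

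The results assume a known link shape and a noise level that is constant in time. The algorithms use exact moments of log-concave densities, and we have not analyzed their running time. Tight rates for neural utilities with many arms, or with features that change during training, are not established here.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Bengs, Saha, Hüllermeier (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. ICML.
- Ben Yahmed, Abeille, Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Cesa-Bianchi, Gentile, Zaniboni (2006). Worst-case analysis of selective sampling for linear classification. JMLR.
- Di, Jin, Wu, Zhao, Farnoud, Gu (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. ICLR.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. J. Approximation Theory.
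- Helmbold, Littlestone, Long (2000). Apple tasting. Information and Computation.
- Li, Zhao, Gu (2024). Feel-good Thompson sampling for contextual dueling bandits. ICML.
- Liu, Paes Leme, Schneider (2021). Optimal contextual pricing and extensions. SODA.
- Lobel, Paes Leme, Vladu (2018). Multidimensional binary search for contextual decision-making. Operations Research.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms.
- Oh, Park, Paik (2025). Neural variance-aware dueling bandits with deep representation and shallow exploration. arXiv:2506.01250.
- Paes Leme, Podimata, Schneider (2022). Corruption-robust contextual search through density updates. COLT.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Saha (2021). Optimal algorithms for stochastic contextual preference bandits. NeurIPS.
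- Verma, Dai, Lin, Jaillet, Low (2025). Neural dueling bandits. ICLR.
- Xu, Wen, Zhao, Gu (2022). Neural contextual bandits with deep representation and shallow exploration. ICLR.
- Zhang (2006). From ε-entropy to KL-entropy. Annals of Statistics.
- Zhang, Li, Di, Zhang, Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.

# Supplementary Material

Appendix A collects tools and Appendix B analyzes the estimator. Appendices C and D prove the upper bounds. Appendix E proves the lower bounds.

## A PRELIMINARIES

Marginals of log-concave densities are log-concave. A real log-concave variable $z$ with mean $\delta$ and standard deviation $s>0$ has these properties (Lovász and Vempala, 2007, Section 5):

- Its density is at most $1/s$.
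- It lies on each side of $\delta$ with probability at least $1/e$.
- $\mathbb P(|z-\delta|>js)\le e^{1-j}$ for all $j>0$.

It follows that
$$\mathbb P(z\le\delta-\tfrac s{10})\ge\tfrac14,\qquad \mathbb P(z\ge\delta+\tfrac s{10})\ge\tfrac14,\tag{2}$$
$$\mathbb Ee^{\lambda(z-\delta)}\le1+C\lambda^2s^2\qquad\text{for }|\lambda|s\le\tfrac12.\tag{3}$$

Under Assumption 1, $\log g$ is concave and has slope $1/2$ at zero. Together with symmetry, this gives
$$g'\le\tfrac14,\qquad(\operatorname{logit}g)'\ge\tfrac12,\qquad g(-z-h)\le e^{-h/2}g(-z)\quad(z,h\ge0).\tag{4}$$
On $F_t$ we therefore have $|\xi_t|\le4\log T$. In a matched sharp run, this means $|\sigma\xi_t|\le\tau/2$. In a matched soft run, $F_t$ implies that the observed outcome has $\ell_o(z_*)\ge T^{-2}$.

We also use the elliptical potential lemma (Abbasi-Yadkori et al., 2011). If $\|y_i\|\le Y$ and $A_i=I_d+\sum_{j<i}y_jy_j^\top$, then
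$$\sum_{i\le T}\min\{1,\|y_i\|_{A_i^{-1}}^2\}\le2d\log(1+TY^2).$$

The next lemma is the source of the exponent $d/2$.

**Lemma 2.** *Let $U,Y\ge1$, and let $\epsilon,\gamma\in[0,1]$ with $\epsilon+\gamma>0$. Suppose a sequence $(\theta_j,y_j)$ satisfies $\|\theta_j\|\le1$, $\|y_j\|\le Y$, and*
$$\gamma\le\theta_j^\top y_i\le U\quad(i<j),\qquad\theta_j^\top y_j<-\epsilon.$$
*Then its length is at most $CM\big(CU\sqrt M/(\epsilon+\gamma)\big)^{d/2}$, where $M=d\log(2Y)$.*

*Proof.* Start from $A=I_d$ and scan the sequence. Whenever $\|y_j\|_{A^{-1}}>1$, mark $j$ and add $y_jy_j^\top$ to $A$. Each mark at least doubles $\det A$. So the number $n$ of marks satisfies $2^n\le(1+nY^2/d)^d$, which gives $n\le CM$.

Consider a stretch of consecutive unmarked indices. Replace $\theta_j$ by $A^{1/2}\theta_j$ and $y_j$ by $A^{-1/2}y_j$. Inner products are unchanged, while now $\|y_j\|\le1$ and $\|\theta_j\|\le W:=\sqrt{1+nU^2}$. Let $q_j=-y_j/\|y_j\|$, and let $p_j$ be the unit vector along $\theta_j+\gamma q_j$. Then
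$$p_j^\top q_i\le0\quad(i<j),\qquad p_j^\top q_j\ge\lambda:=\frac{\epsilon+\gamma}{2W}.$$
Let $S_j$ be the set of points in the unit ball at angle less than $45^\circ$ from both $p_j$ and $q_j$. These sets are disjoint, because a point of $S_i\cap S_j$ would force $p_j^\top q_i>0$.

To bound the volume of $S_j$, choose coordinates in which $p_j,q_j=ae_1\pm be_2$ with $a,b\ge0$. Then $2a^2\ge1+\lambda$ and $2ab\le1$. Take any $v=(v_1,v_2,v')$ with
$$\tfrac14\le v_1\le\tfrac12,\qquad |v_2|\le\lambda/64,\qquad\|v'\|\le\sqrt\lambda/8.$$
Then $av_1-b|v_2|>0$ and
$$2(av_1-b|v_2|)^2\ge v_1^2+\tfrac\lambda{16}-\tfrac\lambda{64}>\|v\|^2,$$
so $v\in S_j$. The volumes of the unit balls in dimensions $d-2$ and $d$ have ratio $d/(2\pi)$. Hence $S_j$ occupies at least a fraction $(\lambda/64)^{d/2}/(2\pi)$ of the ball.

Each of the at most $n+1$ stretches thus has length at most $2\pi(64/\lambda)^{d/2}$. ∎

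## B PROOF OF THE CONFIDENCE LEMMAS

### B.1 Proof of Lemma 1

The case $x=0$ is trivial. Otherwise let $z=\theta^\top x$, with $\theta\sim\mu$ independent of $o$. We choose $\eta$ small first, and then $c_0$.

**Sharp run, open pair.** On $F_t$ we have $f_o(z_*)=1$. By (2), $1/4\le Z_o\le3/4$. This gives the claim.

**Sharp run, far pair.** The ratio $Z_o/f_o(z_*)$ equals one if $o=0$. On $F_t$, an upset requires $z_*\le\tau/2\le\delta/2$. For such $z_*$, (3) and $s\le20\delta$ give
$$\frac{Z_1}{f_1(z_*)}\le e^{-\eta(\delta-z_*)/\delta}(1+C\eta^2)\le e^{-\eta(\delta-z_*)/(2\delta)}.\tag{5}$$
So the expectation is always at most one. If $z_*<-\tau/2$, then $F_t$ forces an upset, and (5) gives the claim. If $-\tau/2\le z_*\le0$, an upset has probability at least $1/2$. The expectation is then at most $(1+e^{-\eta/2})/2$, while $\Gamma\le3c_0/2$.

**Soft run.** Rescale so that $\hat\sigma=1$. Put
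$$p(z)=g(-z),\qquad p_*=p(z_*),\qquad \Lambda=\frac{\ell_o(z)}{\ell_o(z_*)},\qquad H=\mathbb E\big(\sqrt{p(z)}-\sqrt{p_*}\big)^2.$$
Summing over the two outcomes gives $\mathbb E\Lambda^{1/2}\le1-H/2$. Hence $\mathbb E\Lambda^{1/4}\le e^{-H/4}$, and for open and near pairs it suffices to bound $H$ from below.

*Open pair.* By (2), each of the events $z\le-1$ and $z\ge1$ has probability at least $1/4$. Since $p(1)<5/16$ and $p(-1)>11/16$, we get $H\ge c$.

*Near pair.* With probability at least $1/e$, $z$ and $z_*$ lie on opposite sides of $\delta$. So $H\ge c(\hat p-p_*)^2$. Here $\hat p\in[1/4,1/2]$, and (4) gives $|\hat p-p_*|\ge c\min\{1,|z_*-\delta|\}$.

*Far pair.* Now $\delta>1$. We first show that
$$H\ge c\min\{1,s^2\}\,(p_*+\hat p).\tag{6}$$
Let $h=\min\{1,s\}/10$.

- If $p_*\ge e^{h/4}\hat p$, then on $\{z\ge\delta\}$ we have $\sqrt{p_*}-\sqrt{p(z)}\ge(1-e^{-h/8})\sqrt{p_*}$.
- Otherwise $p_*\le2\hat p$, and on $\{z\le\delta-h\}$ inequality (4) gives $\sqrt{p(z)}-\sqrt{p_*}\ge(e^{h/4}-e^{h/8})\sqrt{\hat p}$.

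Both events have probability at least $1/4$, which proves (6).

Put $v=4\eta(z_*-\delta)/\delta$. Hölder's inequality with exponents $2,4,4$ gives
$$\mathbb E\frac{Z_o}{f_o(z_*)}\le e^{-H/4}\,\big(\mathbb Ee^{-4\eta(o-\hat p)(z-\delta)/\delta}\big)^{1/4}\big(\mathbb Ee^{v(o-\hat p)}\big)^{1/4}.$$
We have $s/\delta\le20\min\{1,s\}$ and $\mathbb E(o-\hat p)^2\le p_*+\hat p$. By (3) and (6), the middle expectation is at most $1+C\eta^2H$. For small $\eta$, the first two factors therefore have product at most one.

For the last factor, define $q$ by $\operatorname{logit}q=\operatorname{logit}p_*+v$. Convexity of the log-moment generating function gives
$$\log\mathbb Ee^{v(o-\hat p)}\le v(q-\hat p).$$
By (4), $\operatorname{logit}p_*-\operatorname{logit}\hat p$ has the sign of $\delta-z_*$ and magnitude at least $|\delta-z_*|/2\ge|v|$. Hence $v(q-\hat p)\le0$ in all cases.

If $z_*\le1/4$, then $|v|\le4\eta(1+\frac14-z_*)$, and (4) gives
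$$\operatorname{logit}q\ge\operatorname{logit}\tfrac7{16}+\tfrac12\big(\tfrac14-z_*\big)-|v|\ge\operatorname{logit}\tfrac7{16}-4\eta.$$
So $q\ge3/8$, while $\hat p\le5/16$. Since $|v|\ge3\eta(1+(z_*)_-/\delta)$, we conclude that $v(q-\hat p)\le-c\eta(1+(z_*)_-/\delta)$. ∎

### B.2 The total gain

The next lemma, and Lemmas 4 and 5, also apply to a run that skips rounds or is given other duels, as in Algorithm 2. We require only that these choices are made before $\xi_t$ is drawn. A round without an update has $f=Z=1$ and $\Gamma=0$.

**Lemma 3.** *For a matched run there are decreasing events $\mathcal G_t$, determined by the first $t$ rounds, with $\mathbb P(\mathcal G_T)\ge1-3/T$. On $\mathcal G_t$ the following hold.*

*(a) $\sum_{i\le t}\Gamma_i\le D$. A sharp run has seen fewer than $k$ upsets in open or far pairs.*

*(b) In round $t+1$, the set (1) has positive mass, and every pair satisfies $|z_*-\delta|\le w$.*

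*(c) In round $t+1$, every pair that is not open satisfies $|z_*|\le100D\max\{\delta,\tau\}$.*

*Proof.* Let $\Pi_t$ be the product of the ratios $f_o(z_*)/Z_o$ over the first $t$ rounds. Let $\mathcal G_t$ be the event that, for every $j\le t$, $F_j$ holds and
$$\Pi_j\ge T^{-1}\exp\Big(\sum_{i\le j}\Gamma_i\Big).$$
By Lemma 1, the product of the terms $\mathbf 1_{F_i}e^{\Gamma_i}Z_o/f_o(z_*)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $T$ with probability at most $1/T$. Also $\sum_t\mathbb P(F_t^c)\le2/T$. This gives the probability bound.

Let $\mathcal B$ be the ball of radius $\varrho$ about $\theta_*$. We prove (a)–(c) by induction, together with the claim that every set (1) contains $\mathcal B$.

For $\theta\in\mathcal B$ we have $|\theta^\top x-z_*|\le2\sigma_0/T^3$. On $F_i$, each factor then satisfies $f_o(\theta^\top x)\ge e^{-1/T}f_o(z_*)$. For the indicator, use $|\sigma\xi_i|\le\tau/2$. For the tilts, use $\delta>\sigma_0$. For the likelihood, use $\ell_o(z_*)\ge T^{-2}$ and $g'\le1/4$.

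Conditioning on a set that contains $\mathcal B$ only increases the density on $\mathcal B$. So after round $t$,
$$1\ge\mu(\mathcal B)\ge e^{-1}(\varrho/2)^d\,\Pi_t\ge\exp\Big(\sum_{i\le t}\Gamma_i-D\Big).\tag{7}$$
This bounds the total gain and shows that $\Pi_t\le e^D$. In a sharp run, every factor of $\Pi_t$ is at least one. By (5) and the open case, each upset in an open or far pair contributes at least $e^{\eta/4}\ge e^{c_0}$. This proves (a).

By (b) in earlier rounds, $(z_{*,i}-\delta_i)^2/\zeta_i^2\le\Gamma_i/c_0$ for $i\in\mathcal N$. For $\theta\in\mathcal B$, the square root of the sum in (1) is therefore at most $\sqrt{D/c_0}+1\le\beta/3$. Also $|\theta^\top a|\le1+J\varrho\le2$. So the next set (1) contains $\mathcal B$.

After conditioning, this set also contains $m$. Hence $\|\theta_*-m\|_V\le3+2\beta/3\le\beta$, which gives (b).

Finally, $\mu(\mathcal B)\ge e^{-D}$ by (7). The log-concave tail bound shows that some $\theta\in\mathcal B$ has $|\theta^\top x-\delta|\le(D+2)s$. Together with $s<20\max\{\delta,\tau\}$, this gives (c). ∎

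## C THEORETICAL ANALYSIS FOR A KNOWN NOISE LEVEL

Since $w_i\le\zeta_i$, the elliptical potential lemma gives
$$\sum_{i\in\mathcal N}w_i^2/\zeta_i^2\le2\beta^2d\log(1+4TJ^2/\sigma_0^2)\le CD^2.\tag{8}$$

**Lemma 4.** *On $\mathcal G_{t-1}$, a matched run does not fail in round $t$, and some $P_l$ contains $\theta_*$ at the start of that round.*

*Proof.* Each use of Step 1 gains $c_0$, so it is called for at most $k$ times. Each use of Step 2 adds at least $1/256$ to the sum in (8).

The uses of Step 3 with a given $l$ form a sequence as in Lemma 2, with $y=x/\delta$, $Y=2J/\sigma_0$, $U=100D$ and $\gamma=\hat\sigma/16$. Summing over the $k$ sets shows that Steps 1–3 are called for at most $Q$ times.

By Lemma 3(c), Step 3 can remove $\theta_*$ from a set only if $z_*<\hat\sigma\delta/16\le\hat\sigma/4$. Such a duel gains at least $c_0$, so there have been fewer than $k$ of them. ∎

Call a round *quiet* if Steps 1–3 do not apply. In a quiet round put
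$$A_t=\sum_j\Delta_j\,\Gamma(r_j,r_{j+1}),\qquad E_t=\frac{2\epsilon A_t}{c_0}+\frac{100D}T.$$
For a soft run, let $w_t$ be the width of its Step 5 pair $(r_1,b)$.

**Lemma 5.** *Consider a quiet round of a matched run, on $\mathcal G_{t-1}$.*

*(a) In a sharp run, every arm satisfies $u(a)-u(r_1)\le E_t$.*

*(b) In a soft run, $u(a)-u(r_1)$ is at most $E_t$ for $a\notin B_1$, and at most $w_t$ for $a\in B_1$. Also $|u(r_1)-u(b)|\le2w_t$ and $w_t\le\hat\sigma/16$.*

*Proof.* Let $z_j=u(r_j)-u(r_{j+1})$. Define
$$v_j=(z_j)_-\ \text{ in a sharp run},\qquad v_j=\max_{a\in B_{j+1}}\big(u(r_j)-u(a)\big)_-\ \text{ in a soft run}.$$
In a soft run, telescoping gives $u(a)-u(r_1)\le\sum_jv_j$ for $a\notin B_1$. In a sharp run, the same bound holds for every arm after adding $100D/T$, by Lemma 3(c). So it suffices to show $v_j\le2\epsilon\Delta_j\Gamma(r_j,r_{j+1})/c_0$.

Suppose $v_j>0$. Then $z_j\le\hat\sigma/16-v_j$. This is immediate in a sharp run. In a soft run it follows from Lemma 3(b), because inner pairs have width at most $\hat\sigma/16$. The pair $(r_j,r_{j+1})$ is far, so
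$$\Delta_j\,\Gamma(r_j,r_{j+1})=c_0\big(\Delta_j+(z_j)_-\big)\ge c_0\max\{\Delta_j,v_j\}.$$
This suffices if $\epsilon=1$. If $\epsilon<1$, Step 3 does not apply and $\theta_*$ lies in some $P_l$. Hence $v_j\le\epsilon(\Delta_j+\tau)\le2\epsilon\Delta_j$, which again suffices.

For $a\in B_1$ in a soft run, the choice of $b$ gives
$$u(a)-u(r_1)\le m^\top(a-r_1)+w(r_1,a)\le m^\top(b-r_1)+w_t\le w_t.$$
Taking $a=r_1$ shows that $m^\top(r_1-b)\le w_t$. Lemma 3(b) then gives $|u(r_1)-u(b)|\le2w_t$. ∎

**Regret of Algorithm 1.** A single gain is at most $1+2/\sigma_0$. By Lemma 3(a),
$$\mathbb E\sum_t\mathbf 1_{\mathcal G_{t-1}}\Gamma_t\le D+\frac3T\Big(1+\frac2{\sigma_0}\Big)\le CD.$$
The audit in a quiet round has expected gain $\alpha A_t/4$. Therefore
$$\mathbb E\sum_{t\text{ quiet}}\mathbf 1_{\mathcal G_{t-1}}E_t\le C(\epsilon D/\alpha+D).\tag{9}$$

By Lemma 5, Step 5 costs at most $E_t+2w_t$, where $w_t=0$ in a sharp run. In a soft run these duels have $\zeta_t=\hat\sigma$. So (8) and Cauchy–Schwarz bound the sum of their widths by $CD\hat\sigma\sqrt T$.

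Every other round costs at most 2. On $\mathcal G_T$ there are at most $Q$ uses of Steps 1–3. The expected number of audits is at most $\alpha T$, and the event $\mathcal G_T^c$ contributes at most 6. A matched run therefore satisfies
$$\mathbb ER_T\le C\big(D\hat\sigma\sqrt T+\alpha T+\epsilon D/\alpha+Q\big).\tag{10}$$

**Upper bounds in Theorems 1 and 2.** Take $\hat\sigma=\sigma$ if $\sigma\ge\sigma_0$, and $\hat\sigma=0$ otherwise. Choose
$$\epsilon=\min\{1,\ C_1D^{3/2}T^{-1/(d+1)}\},\qquad\alpha=\min\{1,\sqrt{\epsilon D/T}\}.\tag{11}$$
Then (10) is $O(D\sigma\sqrt T+\sqrt{\epsilon DT}+Q)$.

If $d\ge\log T$, then $\epsilon=1$ and $\sqrt T\le2T^{d/(2d+2)}$. If $d<\log T$, then $D$ is polylogarithmic, and both $\sqrt{\epsilon DT}$ and $Q$ are $\widetilde O(T^{d/(2d+2)})$. In either case,
$$\mathbb ER_T=\widetilde O\big(d\sigma\sqrt T+\sqrt d\,T^{d/(2d+2)}+d+d^2\,\mathbf 1\{\sigma>0\}\big).$$
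This proves the upper bound of Theorem 1 and one branch of Theorem 2.

For the other branch we may assume $\sigma\ge\sigma_0$, since otherwise $\sigma^{-d/2}\ge T$. Taking $\epsilon=0$ and $\alpha=1/T$ in (10) gives $\widetilde O_d(\sigma\sqrt T+\sigma^{-d/2})$. ∎

**Proof of Proposition 1.** Keep a vector $v$, initially zero, and let $r$ maximize $\langle v,\psi(\cdot)\rangle$ over $X_t$. For $a\ne r$ put
$$x_a=\psi(r)-\psi(a),\qquad\delta_a=\langle v,x_a\rangle,\qquad z_a=\langle\theta_*,x_a\rangle.$$
Duel $(r,a)$ with probability $q_a=1/(K(1+\delta_a))$, and otherwise play $(r,r)$. If $r$ beats $a$, add $x_a/4$ to $v$. If $r$ loses to $a$, subtract $(1+\delta_a)x_a/4$.

Since $\|x_a\|\le2$, either update increases $\|v\|^2$ by at most $(1+\delta_a)/2$. So the final vector has $\mathbb E\|v\|^2\le T/2$.

The expected increase of $\langle\theta_*,v\rangle$ in a round is
$$\frac14\sum_a\Big(q_a\max\{z_a,0\}+\frac{(z_a)_-}K\Big).$$
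The expected regret of the round is $\max_a(z_a)_-+\frac12\sum_aq_az_a$, which is at most $4K$ times this increase. Hence $\mathbb ER_T\le4K\|\theta_*\|\sqrt{T/2}$. ∎

## D THEORETICAL ANALYSIS FOR AN UNKNOWN NOISE LEVEL

Define the *right* critic to be the sharp one if $\sigma<\sigma_0$, and otherwise the one with $\hat\sigma\in(\sigma/2,\sigma]$. Let $\epsilon_*$ be its tolerance. We prove that Algorithm 2 satisfies
$$\mathbb ER_T\le C\big(D\sigma\sqrt T+\alpha T+L\epsilon_*D/\alpha+L\max Q\big),\tag{12}$$
where the maximum is over all runs.

Cases (A) and (B) occur $O(L\max Q)$ times, and the expected number of audits is at most $\alpha T$. Below, $E_t$ refers to the right critic. In case (C), that critic is drawn with probability $1/L$. So while it is present, (9) holds over the rounds of case (C) with an extra factor $L$.

We work on the events of Lemma 3 for the right critic and, if $\sigma\ge\sigma_0$, for the pilot. Their failure contributes $O(1)$ to the regret.

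**Case $\sigma<\sigma_0$.** The sharp critic is matched. By Lemmas 3(a) and 4, it is never removed.

When it does not object, $r$ lies in its top band, and the predicted gap from its $r_1$ to $b$ is at most $2/T$. So $(r_1,r)$ and $(r_1,b)$ are inner pairs or bridges, and neither is open. By Lemmas 3(c) and 5(a), playing $(r,b)$ costs at most $E_t+200D/T$. After a switch, (10) applies. This proves (12) in this case.

**Case $\sigma\ge\sigma_0$.** The instances $(\theta_*,\sigma)$ and $(\theta_*\hat\sigma/\sigma,\hat\sigma)$ produce identical feedback. So the pilot and the right critic are each matched to a valid rescaled instance. In the original units, the width of the pilot's pair is $\bar w_t=w_t\sigma/\sigma_0\le\sigma/16$.

*The right critic is never removed.* We show that each of its objections gives a gain of at least $c_0$ to it or to the pilot.

- In objection (i), the critic's pair is open or far. If $u(r_1)-u(r)\le\sigma/4$, the critic gains. Otherwise, Lemma 5(b) shows that $r_1$ is outside the pilot's top band. The pilot's pair $(r,r_1)$ is then open or far with $z_*<0$, so the pilot gains.
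- In objection (ii), the critic's two inner pairs each have error at most $\sigma/16$ in the original units. So $u(r)-u(a)\le\sigma/4$. This pair is open or far for the pilot, so the pilot gains.

There are thus at most $2D/c_0<2k$ such objections. By Lemma 4, neither run fails.

*A switch is unlikely.* Consider the objections of the sharp critic. Those of type (i) with $u(r_1)-u(r)>\sigma/4$ give the pilot a gain, as above, so there are fewer than $k$ of them.

In every other objection, the critic's favored arm leads by at most $\sigma/4$. For type (iii), this follows from Lemma 5(b). Each of these duels is an upset with conditional probability at least $7/16$. By Azuma–Hoeffding, the probability that $9k$ of them occur with fewer than $k$ upsets is at most $e^{-k}\le1/T$. So switching contributes $O(1)$ to the regret.

*The pilot's pair is good.* Suppose the right critic does not object, and let $a$ be in its top band. If $a$ is also in the pilot's top band, then $u(a)\le u(r)+\bar w_t$. If it is not, the absence of objection (ii) gives $m^\top(r-a)>\hat\sigma/8$, and hence $u(a)\le u(r)$.

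In particular, the critic's head satisfies $u(r_1)\le u(r)+\bar w_t$. By Lemma 5(b) and $\sigma/\hat\sigma\le2$, arms outside its top band exceed $u(r_1)$ by at most $2E_t$. So playing $(r,b)$ costs at most $2\bar w_t+2E_t$. Summing with (8) and (9) proves (12).

**Upper bounds in Theorem 3.** For (a), give every critic the parameters (11), and simplify (12) as in Appendix C.

For (b), put $h=N^{-2/d}$ and $\alpha=N/T$. Give tolerance $0$ to the critics with $\hat\sigma>h/2$, and tolerance $h$ to the others. Every run then has $Q=\widetilde O_d(N)$. If $\sigma\ge h$, then $\epsilon_*=0$. For every $\sigma$, we have $\epsilon_*/\alpha\le T/N^{1+2/d}$ and $N\le T/N^{1+2/d}$. Both bounds now follow from (12). ∎

## E LOWER BOUNDS

### E.1 The cost of auditing

Let $1\le N\le T$ be an integer. Put $h=N^{-2/d}/4$ and $n=\lfloor T/N\rfloor$.

A maximal $2\sqrt h$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $(4h)^{-(d-2)/2}$ points. Append one coordinate to lift these points to unit vectors $\omega\in\mathbb R^{d-1}$, which are still $2\sqrt h$-separated. Pair each of them with each radius $\rho\in\{1,1-h,1-2h,\dots\}$ that is at least $1/2$. This gives at least $(4h)^{-d/2}=N$ pairs.

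List $N$ of the pairs as $(\rho_j,\omega_j)$, in order of nonincreasing radius, and set
$$\theta_0=\frac{(1,0)}{\sqrt2},\qquad\theta_j=\frac{(1,\rho_j\omega_j)}{\sqrt2},\qquad x_j=\frac{(\rho_j-h/2,\,-\omega_j)}{\sqrt2}.$$
All these vectors have norm at most one, and $2\theta_j^\top x_i=\rho_i-h/2-\rho_j\omega_i^\top\omega_j$. For $i<j$, either $\rho_i\ge\rho_j+h$, or the radii agree and $\omega_i^\top\omega_j\le1-2h$. Hence
$$\theta_0^\top x_i\ge\tfrac18,\qquad\theta_j^\top x_i\ge\tfrac h4\quad(i<j),\qquad\theta_j^\top x_j=-\tfrac h4.$$

In block $j=1,\dots,N$, offer the arms $\{x_j,0\}$ for $n$ rounds. Offer $\{0\}$ in any remaining rounds. Fix a learner. Let $q_j$ be the probability that it plays $(x_j,x_j)$ throughout block $j$, in the environment where each $x_i$ always beats $0$.

Let $\lambda>0$. If $\sigma\le\lambda/(2\log2T)$, then by (4), with probability at least $1/2$, every $|\sigma\xi_t|$ is less than $\lambda$. This event is independent of the learner's randomness and of the signs of the $\xi_t$.

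Take $\lambda=1/8$ under $\theta_0$, and $\lambda=h/4$ under $\theta_j$. On the event just described, the feedback agrees with that of the environment defining $q_j$. Under $\theta_0$ the agreement lasts for all rounds. Under $\theta_j$ it lasts through block $j$, as long as the learner plays only $(x_j,x_j)$ there.

Under $\theta_0$, any other play in block $j$ costs at least $1/16$. Under $\theta_j$, playing $(x_j,x_j)$ costs $h/4$. Therefore
$$\mathbb E_{\theta_0}R_T\ge\frac1{32}\sum_j(1-q_j)\qquad\text{if }\sigma\le\frac1{16\log2T},\tag{13}$$
$$\mathbb E_{\theta_j}R_T\ge\frac{q_jnh}8\qquad\text{if }\sigma\le\frac h{8\log2T}.\tag{14}$$

Give $\theta_0$ prior mass $1/2$ and each $\theta_j$ mass $1/(2N)$. If $N\le T^{d/(2d+2)}$, then $nh\ge N/8$. So (13) and (14) show that
$$\text{the Bayes regret is at least }cN\quad\text{whenever }N\le T^{d/(2d+2)}\text{ and }\sigma\le\frac{N^{-2/d}}{32\log2T}.\tag{15}$$

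**Lower bound in Theorem 1.** Taking $N=\lfloor T^{d/(2d+2)}\rfloor$ in (15) settles the case $d<\log T$.

For $d\ge\log T$, put $d_0=\lceil\log T\rceil$ and $b=\lfloor d/d_0\rfloor$. Run $b$ independent copies of the $d_0$-dimensional instance. They use disjoint coordinates and consecutive time intervals of length $\lfloor T/b\rfloor$. Divide the combined parameter by $\sqrt b$, and multiply the arms by $\sqrt b\le J$.

The history before a copy begins is independent of that copy's parameter, so it acts as internal randomness of the learner. Each copy therefore costs at least $c\sqrt{T/b}$. The total is at least $c\sqrt{dT/\log T}$. In each copy $h\ge1/(4e)$, so this bound holds for every $\sigma\le c/\log T$. ∎

**Converse in Theorem 3(b).** Use the construction with $\lceil64N\rceil$ blocks. The learner is not told the noise level, so the numbers $q_j$ are the same at $\sigma$ and at $0$. Regret at most $N$ in (13) forces some $q_j\ge1/2$. Applying (14) at noise level zero gives regret at least $cT/N^{1+2/d}$. ∎

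### E.2 The cost of noise

This is the standard hypercube argument (cf. Li et al., 2024). Let $T\ge d^2$, $\sigma>0$ and $\gamma=\sigma/(4\sqrt T)$. Use the arms $\{\pm1\}^d$, and draw $\theta_*$ uniformly from $\{\pm\gamma\}^d$.

All winning probabilities lie in $[1/4,3/4]$. Flipping one coordinate of $\theta_*$ changes them by at most $\gamma/\sigma$. So the two laws of the history have Kullback–Leibler divergence at most $\frac{16}3T\gamma^2/\sigma^2=\frac13$.

By Pinsker's inequality, each coordinate of each played arm has the wrong sign with probability at least $1/4$. A wrong sign lowers that arm's utility by $2\gamma$. Hence
$$\mathfrak R(\sigma)\ge d\sigma\sqrt T/8.\tag{16}$$

**Lower bound in Theorem 2.** Combine (16) with (15) for
$$N=\big\lfloor\min\{T^{d/(2d+2)},\ (32\sigma\log2T)^{-d/2}\}\big\rfloor.$$
If this number is zero, then $\sigma>1/(32\log2T)$, and (16) alone suffices. ∎

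**Lower bound in Theorem 3(a).** For $\sigma\le c/\log T$, combine (16) with the bound $c\sqrt{dT/\log T}$ from Appendix E.1. For larger $\sigma$, (16) is already $\widetilde\Omega(\sqrt{dT})$. Finally, $d\le T^{1/3}$ gives $d^2\le\sqrt{dT}$, so the upper and lower bounds match. ∎
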